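# Agnostic Inverse Reinforcement Learning at the Fast Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entropy-regularized inverse reinforcement learning (IRL) with no assumption on the expert. Consider a $d$-dimensional convex class of linear rewards whose returns are at most $B$ times the temperature. From $n$ demonstrations, we compute a policy whose trajectory-level KL divergence from the expert exceeds that of the best reward in the class by $O(Bd\log(n)/n)$. The bound holds for all stochastic dynamics and all sample sizes. It requires no curvature, identifiability or coverage, and the horizon $T$ enters only through $B$. The algorithm calls a forward RL solver polynomially many times, and it has logarithmic regret when the environment and the expert change adversarially. Its main ingredient is a convex, unbiased replacement for the nonconvex log-loss, obtained by least-squares projection. For bounded $B$, lower bounds show that the rate is optimal up to the logarithm, that Markov policies must lose a factor $T$, and that estimators returning a reward in the class have error of order $n^{-1/2}$ until $n$ is exponential in $T$.

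## 1 Introduction

Entropy-regularized IRL explains demonstrations as soft-optimal behavior for an unknown reward (Ziebart, 2010; Ho & Ermon, 2016). This model is rarely exact. Features are omitted, demonstrators differ from one another, and their actions depend on the past. We therefore ask how many demonstrations an efficient algorithm needs to imitate an *arbitrary* expert as well as the best reward in its class.

Classical feature-matching arguments give the rate $n^{-1/2}$ (Syed & Schapire, 2007). Schlaginhaufen & Kamgarpour (2026) recently proved that the min-max estimator, Min-Max-IRL, has excess KL risk of order $d_\star/n$, also under misspecification. However, both $d_\star$ and the required burn-in depend on the inverse Hessian of the risk, and $d_\star$ can be of order $2^T$ for a single bounded feature (Section 4.3). They also show that maximum likelihood is nonconvex under stochastic dynamics, and they ask whether statistical optimality and tractability are compatible in that setting.

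In density estimation, dependence on curvature can be avoided by predicting outside the model. Bayesian mixtures do this at rate $d\log(Bn)/n$ in expectation (Catoni, 2004; Kakade & Ng, 2004). When the log-loss is convex, as in logistic regression, such improper predictors can be computed efficiently (Foster et al., 2018; Agarwal et al., 2022; Mourtada & Gaïffas, 2022). This covers IRL with deterministic transitions. With stochastic transitions, the posterior is no longer log-concave.

Other recent work addresses different criteria. Rohatgi et al. (2025) and Jiang et al. (2026) study multiplicative approximation factors for misspecified autoregressive models. Zhou et al. (2026) obtain fast rates for adversarial imitation after regularizing the reward, which changes the objective. Villin et al. (2026) study reward transfer, allowing experts that are explained by a nearby reward. To our knowledge, no polynomial-time method was known to attain a curvature-free fast rate for the excess KL risk of arbitrary experts under stochastic dynamics. This paper gives one.

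**Contributions.**

1. In Section 3, we construct a convex and unbiased surrogate for the log-loss. Its variance across rewards is controlled by the log-likelihood gained from mixing their policies (Theorem 3.1).
2. In Section 4.2, we use the surrogate to obtain excess KL risk $O(Bd\log(n)/n)$ with high probability in polynomial time. A Markov policy attains $O((B+T)d\log(n)/n)$ (Theorem 4.1). The corresponding regret bounds hold in adversarially changing environments (Theorem 4.2).
3. In Section 4.3, we prove lower bounds of order $n^{-1/2}$ for rewards in the class, $Td/n$ for Markov policies, and $d/n$ for all policies (Theorem 4.3).

## 2 Problem Statement

### 2.1 Notation

For a probability measure $\nu$ on parameters and a function $g$, we write $\nu(g)$ for the mean and $\mathrm{Var}_\nu(g)$ for the variance. The letter $C$ denotes universal constants. We set
$$d_n:=d\log(1+n/d),\qquad\text{so that}\qquad \log(1+n)\le d_n\le d\log(1+n).$$

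### 2.2 MDP Setup

The MDP has horizon $T$, Borel state and action spaces $\mathcal S$ and $\mathcal A$, initial law $P_0$, and transition kernels $P_t$. Entropy is taken relative to a finite measure $\lambda$ on $\mathcal A$ and has weight $\beta>0$. Rewards are linear, $r_{t,\theta}=\langle\theta,\phi_t\rangle$, with bounded measurable features.

**Assumption 2.1.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. There is a known $B\ge1$ such that, for all $\theta\in\Theta$ and $t\le T$,
$$\Big|\sum_{u=t}^T r_{u,\theta}(s_u,a_u)\Big|\le\beta B$$
almost surely, from every $(s_t,a_t)$ and under every policy.

The model of Schlaginhaufen & Kamgarpour (2026), in which parameters have norm at most $B_\theta$ and feature sums at most $B_\phi$, satisfies this with $B=\max\{1,B_\theta B_\phi/\beta\}$.

After rescaling, we may take $\beta=1$ and $\lambda(\mathcal A)=1$. The soft-optimal policy $\pi^\star_\theta$ then has densities $p_{t,\theta}=\exp(Q_{t,\theta}-V_{t,\theta})$, where $V_{T+1,\theta}=0$ and
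$$Q_{t,\theta}=r_{t,\theta}+P_tV_{t+1,\theta},\qquad V_{t,\theta}(s)=\log\int e^{Q_{t,\theta}(s,a)}\,\lambda(\mathrm da).$$
The optimal value $J^\star(\theta)=P_0V_{1,\theta}$ is a supremum of affine functions, hence convex. Entropy is nonpositive and vanishes at $\lambda$, so $|V_{t,\theta}|$, $|Q_{t,\theta}|$ and $|J^\star(\theta)|$ are at most $B$ for $\theta\in\Theta$.

We access the MDP through a *solver* which, given $\theta$, evaluates $J^\star(\theta)$, $V_{t,\theta}$ and $Q_{t,\theta}$. In a tabular MDP, this is one pass of soft value iteration. The set $\Theta$ is given by a membership oracle and lies between two known balls with center $v_0$ and radii $R_{\rm in}\le R_{\rm out}$. *Polynomial time* means $\mathrm{poly}(n,d,T,\log(R_{\rm out}/R_{\rm in}))$ oracle calls and real arithmetic operations.

### 2.3 Imitation Learning

The expert $\pi^{\mathsf E}$ is any policy, possibly depending on the history $h_t=(s_1,a_1,\dots,s_t)$. We observe $n$ independent trajectories from its law $\mathbb P^{\pi^{\mathsf E}}$, and write $\mathbb E_\tau$ for expectation under this law. For a policy with densities $p^\pi_t$, define
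$$L(\pi):=-\mathbb E_\tau\sum_{t=1}^T\log p^\pi_t(a_t\mid h_t),\qquad L(\theta):=L(\pi^\star_\theta),\qquad \mathcal E(\pi):=L(\pi)-\min_{\theta\in\Theta}L(\theta).$$
Whenever the expert has finite entropy,
$$\mathcal E(\pi)=D_{\mathsf{KL}}(\mathbb P^{\pi^{\mathsf E}},\mathbb P^{\pi})-\min_{\theta\in\Theta}D_{\mathsf{KL}}(\mathbb P^{\pi^{\mathsf E}},\mathbb P^{\pi^\star_\theta}).$$

### 2.4 Optimization Objectives

The log-loss and the Min-Max-IRL loss of a trajectory are
$$\ell(\theta):=-\sum_t\log p_{t,\theta}(a_t\mid s_t),\qquad \ell^{\mathsf{MM}}(\theta):=J^\star(\theta)-\sum_t r_{t,\theta}(s_t,a_t).$$
Substituting the formula for $p_{t,\theta}$ gives the decomposition of Schlaginhaufen & Kamgarpour (2026, Section 3):
$$\ell=\ell^{\mathsf{MM}}+M_T,\qquad M_t(\theta):=\sum_{u=1}^t\big[V_{u,\theta}(s_u)-(P_{u-1}V_{u,\theta})(s_{u-1},a_{u-1})\big]. \tag{1}$$
Under every expert, $M_t(\theta)$ is a mean-zero martingale for the filtration $\mathcal H_t$ generated by $h_t$. Its increments are bounded by $2B$. Consequently,
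$$L=\mathbb E_\tau\ell^{\mathsf{MM}}\ \text{ is convex},\qquad \ell^{\mathsf{MM}}-L\ \text{ is affine},\qquad |\ell^{\mathsf{MM}}|,\ |L|,\ |\ell^{\mathsf{MM}}-L|\le2B\ \text{ on }\Theta. \tag{2}$$

## 3 Convexifying the Likelihood

A distribution $\nu$ on $\Theta$ defines two policies. The policy $\pi^{\rm mix}_\nu$ draws $\theta\sim\nu$ once and follows $\pi^\star_\theta$. The Markov policy $\pi^{\rm avg}_\nu$ has densities $\int p_{t,\theta}\,\nu(\mathrm d\theta)$. For $\kappa\in(0,1]$, both are controlled by the *tempered risk*
$$\mathcal L(\nu):=-\kappa^{-1}\,\mathbb E_\tau\log\nu(e^{-\kappa\ell}),$$
which is convex in $\nu$ and at most $\nu(L)$. Specifically,
$$L(\pi^{\rm mix}_\nu)\le\mathcal L(\nu),\qquad\text{and}\qquad L(\pi^{\rm avg}_\nu)\le\mathcal L(\nu)\ \text{ if }\kappa\le1/T. \tag{3}$$
Indeed, the product of the action densities equals $\nu(e^{-\ell})$ for the first policy. For the second it is at least $\nu(e^{-\ell/T})^T$, by Hölder's inequality. Monotonicity of power means gives (3).

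Exponential weights pay for the variance of the loss across parameters, while mixing policies gains from the variance of $\ell$. We want these two effects to cancel. The loss $\ell$ allows this but is nonconvex. The loss $\ell^{\mathsf{MM}}$ is convex, but it contains transition noise for which mixing gains nothing. We therefore keep the affine part of the correction $M_T$.

Call $\nu$ a *design* if its support is finite and affinely spans $\mathbb R^d$. Let $\Pi_\nu g$ be the least-squares affine fit to $g$ under $\nu$, regarded as a function on all of $\mathbb R^d$. Put $\bar M_t:=M_t-\nu(M_t)$. Let $\sigma(\theta)$ be the first $t$ with $|\bar M_t(\theta)|\ge8B$, or $T$ if there is none. The *convexified loss* is
$$f:=\ell^{\mathsf{MM}}+\Pi_\nu M^\circ,\qquad M^\circ(\theta):=\bar M_{\sigma(\theta)}(\theta). \tag{4}$$
Computing the correction requires solving the MDP at each support point and running one linear regression.

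**Theorem 3.1.** *Let Assumption 2.1 hold, let $\nu$ be a design, and let $\kappa\le1/(12B)$. For every expert:*

1. *(Convexity and unbiasedness) The function $f-L$ is affine, and $\mathbb E_\tau f=L$ on $\Theta$.*
2. *(Boundedness) Almost surely, $\nu((\Pi_\nu M^\circ)^2)\le(12B)^2$ and $\nu((f-L)^2)\le(14B)^2$.*
3. *(Mixing pays for the variance)*
$$\mathcal L(\nu)\le\nu(L)-\frac{\kappa}{64}\,\mathbb E_\tau\mathrm{Var}_\nu(f).$$

*Proof sketch.* The function $\ell^{\mathsf{MM}}+M^\circ$ has mean $L$, and $f$ is obtained by projecting its noise onto affine functions. The learner can do this without knowing $L$, because $L-J^\star$ is affine. Projection preserves the mean and cannot increase the variance. Stopping the martingale keeps the noise of order $B$ for every horizon, and on this scale the gain from mixing dominates $\kappa/64$ times the variance. Appendix A gives the proof. ∎

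Variance terms in the analysis of mixtures appear in Audibert (2009), and regression of a log-density on sufficient statistics is used in variational inference (Salimans & Knowles, 2013). Here only the noise is regressed, so the approximation introduces no bias.

## 4 Statistical Guarantees

### 4.1 Algorithm

We run exponential weights on the convexified losses. The result is a tempered variant of Bayesian IRL (Ramachandran & Amir, 2007) whose posteriors are log-concave.

Fix $n\ge2$ and $\kappa\le1/(12B)$. Set $\eta=\kappa/500$ and $N=\lceil Cn^2(n^2+d^2)\rceil$. Let $\nu_0$ be uniform on the $d+1$ points $v_0$ and $v_0+R_{\rm in}e_i$, $i\le d$.

**Algorithm 1.** For $k=1,\dots,n$:

1. Let $\rho_k$ have density proportional to $\exp(-\eta\sum_{j<k}f_j)$ on $\Theta$. Draw $N$ independent points, each within total variation $1/(8n^2N)$ of $\rho_k$. Let $\hat\rho_k$ be their empirical law.
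2. Form the design $\nu_k=(1-1/n)\hat\rho_k+\nu_0/n$. Output $\hat\pi_k=\pi^{\rm mix}_{\nu_k}$, or $\hat\pi_k=\pi^{\rm avg}_{\nu_k}$ in the Markov version.
3. Observe the $k$-th trajectory and compute $f_k$ from (4), with design $\nu_k$.

The mixture version uses $\kappa=1/(12B)$, and the Markov version uses $\kappa=1/\max\{12B,T\}$.

### 4.2 Upper Bounds

Our main result is the following oracle inequality, with leading constant one.

**Theorem 4.1.** *Let Assumption 2.1 hold. For all $n\ge1$ and $\delta\in(0,1)$, there is a polynomial-time estimator $\hat\pi$ such that, for every expert, with probability at least $1-\delta$,*
$$\mathcal E(\hat\pi)\le C\,\frac{B\,d\log(1+n/d)\,\log(2/\delta)}{n}.$$
*The policy $\hat\pi$ is a finite mixture of soft-optimal policies. A Markov policy can be computed in polynomial time with the same guarantee, with $B+T$ in place of $B$.*

The analysis also applies to a sequential protocol. In episode $k$, an adversary who knows the past chooses an MDP, features satisfying Assumption 2.1, and an expert. The quantities $\Theta$, $B$, $\beta$ and $T$ are fixed. The learner receives the MDP and the features, outputs a policy, and then observes one expert trajectory. Let $L_k$ be the risk in episode $k$.

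**Theorem 4.2.** *Algorithm 1 runs in polynomial time. For every adversary and every $\theta\in\Theta$,*
$$\mathbb E\sum_{k=1}^n\big[L_k(\hat\pi_k)-L_k(\theta)\big]\le\frac{501}{\kappa}\,d\log(1+n/d).$$
*The right-hand side is $O(Bd_n)$ for the mixture version and $O((B+T)d_n)$ for the Markov version.*

*Proof sketch.* A convex function has a light lower tail under a log-concave measure. Exponential weights therefore lose at most $\eta\,\mathrm{Var}_{\rho_k}(f_k)$ in episode $k$. The design reproduces this variance up to a constant, and Theorem 3.1 cancels it. The remaining terms telescope to $O(d_n/\eta)$.

For Theorem 4.1, Markov's inequality does not apply, because the excess risk of a mixture can be negative. A stopping argument shows instead that each run contains a good iterate with probability at least $1/2$. We then aggregate the iterates of several runs on fresh data. Appendix B gives both proofs. ∎

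### 4.3 Lower Bounds

The attainable rate depends on what the estimator is allowed to return.

**Theorem 4.3.** *In each case below, there is a finite two-action MDP satisfying Assumption 2.1 in which every estimator of the stated type has the stated expected excess risk for some Markov expert.*

1. *(Linear rewards) Let $d=B=1$. If $n\le4^{T-5}$, every $\hat\theta\in\Theta$ has*
$$\mathbb E\,\mathcal E(\pi^\star_{\hat\theta})\ge\frac1{16\sqrt n}.$$
*If $n\le4^{T-5}/T^2$, every unconstrained $\hat\theta\in\mathbb R$ has $\mathbb E\,\mathcal E(\pi^\star_{\hat\theta})\ge1/(16T\sqrt n)$.*
2. *(Markov policies) If $n\ge d\max\{1,T^2/B^2\}$, every Markov $\hat\pi$ has $\mathbb E\,\mathcal E(\hat\pi)\ge Td/(50n)$.*
3. *(All policies) If $n\ge d$, every $\hat\pi$ has $\mathbb E\,\mathcal E(\hat\pi)\ge d/(48n)$.*

The proofs are in Appendix C. Part 1 applies to both Min-Max-IRL and maximum likelihood. In its example, the effective dimension $d_\star$ is of order $2^T$, and the theorem shows that no sharper analysis of these estimators can give a uniform fast rate. It is an analogue of the lower bound of Hazan et al. (2014) for logistic regression, with the horizon in the role of the parameter norm.

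By Parts 2 and 3, our rates are optimal up to logarithmic factors among Markov policies whenever $B\le T$, and among all policies when $B$ is bounded. In particular, a horizon-free rate requires memory even when the expert and all comparators are Markov.

### 4.4 Implications for Imitation Learning

If the expert is soft-optimal for some $\theta\in\Theta$, Theorem 4.1 bounds the KL divergence itself. For this criterion, it answers the tractability question of Schlaginhaufen & Kamgarpour (2026) up to the factor $B\log n$. The same bound on the excess risk holds under any amount of misspecification.

When a reward is required as output, the Markov policy is soft-optimal for $\hat r_t=\beta\log p_t^{\hat\pi}$. In the original units, the Min-Max-IRL risk of $\hat r$ exceeds the best in the class by $\beta\,\mathcal E(\hat\pi)$.

Theorem 4.2 also gives transfer without identifiability. Suppose that the experts are soft-optimal for one reward parameter in an arbitrary sequence of MDPs. The learner must act in each MDP before seeing a demonstration there. Still, the expected number of episodes with KL error above $\varepsilon$ is $O(Bd_n/\varepsilon)$.

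## 5 Conclusion

Entropy-regularized IRL admits a fast rate in polynomial time for every expert and all stochastic dynamics, provided that the learner may mix soft-optimal policies. The result has three limitations. It assumes an exact solver for the true MDP. Its running time is a large polynomial, which we have not optimized. Its dependence on $B$ is linear, whereas the exact Bayesian mixture depends on $\log B$ when computation is ignored. Practical implementations and extensions to learned dynamics are natural next steps.

## A Proof of Theorem 3.1

*Part 1.* By (2), $f-L=(\ell^{\mathsf{MM}}-L)+\Pi_\nu M^\circ$ is affine. For each $\theta$, the process $\bar M_t(\theta)$ is a mean-zero martingale, so optional stopping gives $\mathbb E_\tau M^\circ(\theta)=0$. The map $\Pi_\nu$ is linear and does not depend on the trajectory. Hence $\mathbb E_\tau\Pi_\nu M^\circ=0$ everywhere.

*Part 2.* The increments of $\bar M$ are bounded by $4B$, so $|M^\circ|\le12B$. The projection $\Pi_\nu$ is a contraction in $L^2(\nu)$, and $|\ell^{\mathsf{MM}}-L|\le2B$. Both bounds follow.

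*Part 3.* Define
$$Y:=\ell^{\mathsf{MM}}-\nu(\ell^{\mathsf{MM}}),\qquad X:=\ell-\nu(\ell)=Y+\bar M_T,\qquad X^\circ:=Y+M^\circ.$$
Then $|Y|\le4B$ and $|X^\circ|\le16B$.

*Step 1 (gain from mixing).* Let $\psi(x):=\max_{|w|\le1/2}(wx-w^2/\kappa)$. This function is even and convex, and it equals $\kappa x^2/4$ for $|x|\le1/\kappa$.

Fix the trajectory, and let $w(\theta)$ attain the maximum for $X(\theta)$. Then $\nu':=(1-w+\nu(w))\,\nu$ is a probability measure. Bounding KL by the $\chi^2$-divergence gives $D_{\mathsf{KL}}(\nu',\nu)\le\nu(w^2)$. Since $\nu(X)=0$, the Gibbs variational inequality yields
$$\log\nu(e^{-\kappa X})\ge-\kappa\,\nu'(X)-D_{\mathsf{KL}}(\nu',\nu)\ge\kappa\,\nu(wX)-\nu(w^2)=\kappa\,\nu(\psi(X)).$$
Therefore
$$\mathcal L(\nu)\le\nu(L)-\mathbb E_\tau\,\nu(\psi(X)). \tag{5}$$

*Step 2 (stopping).* Fix $\theta$, and let $S:=\{|M^\circ|\ge8B\}\in\mathcal H_\sigma$. Outside $S$, we have $\sigma=T$, $X=X^\circ$ and $|X|\le12B\le1/\kappa$. There, $\psi(X)=\kappa(X^\circ)^2/4$.

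On $S$, optional stopping gives
$$\big|\mathbb E_\tau[X\mid\mathcal H_\sigma]\big|=\big|M^\circ+\mathbb E_\tau[Y\mid\mathcal H_\sigma]\big|\ge4B.$$
By Jensen's inequality, $\mathbb E_\tau[\psi(X)\mid\mathcal H_\sigma]\ge\psi(4B)=\kappa(16B)^2/64$ on $S$. Combining the two cases,
$$\mathbb E_\tau\psi(X)\ge\frac\kappa{64}\,\mathbb E_\tau(X^\circ)^2. \tag{6}$$

*Step 3 (projection).* If a bounded random function $g$ satisfies $\mathbb E_\tau g=L$ pointwise, then for any fixed measure $\rho$,
$$\mathbb E_\tau\mathrm{Var}_\rho(g)=\mathrm{Var}_\rho(L)+\mathbb E_\tau\mathrm{Var}_\rho(g-L). \tag{7}$$
This applies to $f$ and to $\ell^\circ:=\ell^{\mathsf{MM}}+M^\circ$. Because $\ell^{\mathsf{MM}}-L$ is affine, we have $f-L=\Pi_\nu(\ell^\circ-L)$. The projection fixes constants, so it does not increase $\mathrm{Var}_\nu$. Finally, $\ell^\circ-X^\circ$ is constant in $\theta$. Hence
$$\mathbb E_\tau\mathrm{Var}_\nu(f)\le\mathbb E_\tau\mathrm{Var}_\nu(\ell^\circ)\le\mathbb E_\tau\,\nu((X^\circ)^2).$$
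Together with (5) and (6), this proves Part 3. ∎

## B Proofs of the Upper Bounds

### B.1 Log-Concave Measures

We use three published facts about a probability measure $\rho$ with density proportional to $e^{-F}$ on $\Theta$, where $F$ is convex.

- **(F1)** For convex sets $K,K'$ and $\alpha\in[0,1]$, we have $\rho(\alpha K+(1-\alpha)K')\ge\rho(K)^\alpha\rho(K')^{1-\alpha}$ (Prékopa, 1971).
- **(F2)** For every affine $g$, we have $\rho(g^4)\le C\rho(g^2)^2$ (Borell, 1974).
- **(F3)** Suppose that $F$ can be evaluated and that $\sup_\Theta F-\inf_\Theta F\le W$. Then $\rho$ can be sampled to total variation $\varepsilon$ in time polynomial in $d$, $\log(R_{\rm out}/R_{\rm in})$, $\log(2+W)$ and $1/\varepsilon$ (Lovász & Vempala, 2006; 2007).

The next lemma is a small-deviation bound of the type studied by Paouris & Valettas (2019).

**Lemma B.1.** *Let $g$ be bounded and convex on $\Theta$, and put $s^2=\mathrm{Var}_\rho(g)$. If $\eta s\le1/200$, then*
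$$-\eta^{-1}\log\rho(e^{-\eta g})\ge\rho(g)-\eta s^2.$$

*Proof.* Assume $s>0$ and put $y=(\rho(g)-g)/s$. Since $y$ is concave, (F1) shows that $G(t):=\rho(y\ge t)$ is log-concave. Cantelli's inequality gives $G(2)\le1/5$ and $G(-2)\ge4/5$. For $t\ge2$, it follows that
$$G(t)\le G(-2)\,\big(G(2)/G(-2)\big)^{(t+2)/4}\le e^{-t/3}.$$
Thus $G(t)\le2e^{-t/3}$ for all $t\ge0$, and $\rho(y_+^j)\le2\cdot3^jj!$.

Now use $e^z\le1+z+z^2/2+\sum_{j\ge3}z_+^j/j!$. With $u=\eta s\le1/200$,
$$\rho(e^{uy})\le1+\frac{u^2}2+\frac{2(3u)^3}{1-3u}\le1+u^2.$$
Taking logarithms proves the claim. ∎

### B.2 Designs and Running Time

Each $f_j$ is convex by Theorem 3.1, so each $\rho_k$ is log-concave. Call $\nu_k$ *good* if
$$\mathrm{Var}_{\rho_k}(g)\le4\,\mathrm{Var}_{\nu_k}(g)\quad\text{for all affine }g,$$
$$\nu_k(L_k)\le\rho_k(L_k)+\frac{5B}n,\qquad \mathrm{Var}_{\rho_k}(L_k)\le4\,\mathrm{Var}_{\nu_k}(L_k)+\frac{B^2}n.$$
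This property is used only in the analysis.

**Lemma B.2.** *Given the past and the adversary's choice in episode $k$, the design $\nu_k$ is good with probability at least $1-1/(4n^2)$.*

*Proof.* Drop the index $k$, and first suppose that the samples are exact. For every function $g$,
$$\mathrm{Var}_\nu(g)\ge(1-1/n)\mathrm{Var}_{\hat\rho}(g)\ge\tfrac12\mathrm{Var}_{\hat\rho}(g).$$
Also, $\nu(L)\le\hat\rho(L)+4B/n$.

Take an $L^2(\rho)$-orthonormal basis of the affine functions, and let $\hat G$ be its Gram matrix under $\hat\rho$. By (F2), $\mathbb E\|\hat G-I\|_F^2\le Cd^2/N$. If $\|\hat G-I\|_F\le1/2$, then $\hat\rho(g^2)\ge\rho(g^2)/2$ for all affine $g$. Applying this to $g-\hat\rho(g)$ gives the first condition.

The other two conditions hold if $|\hat\rho(L)-\rho(L)|\le B/(8n)$ and $|\hat\rho(L^2)-\rho(L^2)|\le B^2/(2n)$. By Chebyshev's inequality, the total failure probability is at most $C(d^2+n^2)/N$. This is at most $1/(8n^2)$ when the constant in $N$ is large enough. Approximate sampling adds at most $1/(8n^2)$. ∎

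**Running time.** Every design gives mass at least $1/(n(d+1))$ to each point in the support of $\nu_0$. By Theorem 3.1(2), the affine correction in (4) is at most $12B\sqrt{n(d+1)}$ in absolute value at these points. Its gradient therefore has norm at most $24B\sqrt{nd(d+1)}/R_{\rm in}$.

Since $\eta B\le1$, the function $\eta\sum_{j<k}f_j$ is bounded on $\Theta$ by $\mathrm{poly}(n,d)\,R_{\rm out}/R_{\rm in}$. This holds whether or not the designs are good. Evaluating the function takes at most $n$ solver calls. By (F3), Algorithm 1 runs in polynomial time.

### B.3 Proof of Theorem 4.2

Let $\mathcal F_k$ contain everything that precedes the $k$-th trajectory, including $\nu_k$. Write $\mathbb E_k$ for the conditional expectation given $\mathcal F_k$. Fix $\theta\in\Theta$ and put $\Delta_k:=\mathcal L_k(\nu_k)-L_k(\theta)$.

**Proposition B.3.** *Let $I_1\ge\dots\ge I_n$ be indicators such that $I_k$ is $\mathcal F_k$-measurable and vanishes unless $\nu_k$ is good. Then*
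$$\mathbb E\sum_{k=1}^nI_k\Delta_k\le\mathcal R_n:=(500/\kappa+10B)\,d_n.$$

*Proof. Step 1 (one episode).* Let $m_k:=-\eta^{-1}\log\rho_k(e^{-\eta f_k})$, and suppose that $\nu_k$ is good. Since $f_k-L_k$ is affine, Theorem 3.1(2) gives
$$\sqrt{\mathrm{Var}_{\rho_k}(f_k)}\le2B+2\cdot14B=30B.$$
As $30B\eta\le1/200$, Lemma B.1 applies. Using (7) under both $\rho_k$ and $\nu_k$, we obtain
$$\begin{aligned}
\mathbb E_km_k&\ge\rho_k(L_k)-\eta\,\mathbb E_k\mathrm{Var}_{\rho_k}(f_k)\\
&\ge\nu_k(L_k)-4\eta\,\mathbb E_k\mathrm{Var}_{\nu_k}(f_k)-6B/n\\
&\ge\mathcal L_k(\nu_k)-6B/n.
\end{aligned}$$
The last line follows from Theorem 3.1(3) and $4\eta\le\kappa/64$.

*Step 2 (telescoping).* Let $\varepsilon=d/(n+d)$, and let $U$ be uniform on $(1-\varepsilon)\theta+\varepsilon\Theta$. By (2), $U(L_k)\le L_k(\theta)+4B\varepsilon$.

Put $D_k:=\eta^{-1}D_{\mathsf{KL}}(U,\rho_k)\ge0$. Then $D_1=d_n/\eta$, and the definition of $\rho_{k+1}$ gives $D_k-D_{k+1}=m_k-U(f_k)$. These variables are bounded, by Section B.2. Since $\mathbb E_kU(f_k)=U(L_k)$, Step 1 yields
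$$I_k\Delta_k\le I_k\,\mathbb E_k[D_k-D_{k+1}]+4B\varepsilon+6B/n.$$
The indicators are nonincreasing, so $\sum_kI_k(D_k-D_{k+1})\le D_1$. The claim follows from $n\varepsilon\le d_n$ and $d_n\ge1$. ∎

To prove Theorem 4.2, let $I_k$ indicate that $\nu_1,\dots,\nu_k$ are all good. Lemma B.2 gives $\Pr(I_k=0)\le1/(4n)$, and $\Delta_k\le4B$ always. By (3), the expected regret is at most
$$\mathcal R_n+B\le501\,d_n/\kappa.\qquad∎$$

### B.4 Proof of Theorem 4.1

Let $b=\lceil\log_2(2/\delta)\rceil$. If $n<4b$, any $\pi^\star_\theta$ with $\theta\in\Theta$ satisfies the bound, since its excess risk is at most $4B$. Otherwise, put $m=\lfloor n/(2b)\rfloor$, so that $m\ge\max\{2,n/(4b)\}$. Let $\theta_\star$ minimize $L$ on $\Theta$.

*Step 1 (candidates).* Run Algorithm 1 independently on $b$ disjoint blocks of $m$ trajectories. Within one run, take $\theta=\theta_\star$. Let $I_k$ indicate that the first $k$ designs are good and that $\Delta_1,\dots,\Delta_k>4\mathcal R_m/m$.

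Proposition B.3 gives $4\mathcal R_m\Pr(I_m=1)\le\mathcal R_m$. Some design in the run fails to be good with probability at most $1/4$. With probability at least $1/2$, the run therefore has some $\Delta_k\le4\mathcal R_m/m$.

List all $K=bm\le n$ designs as $\nu^1,\dots,\nu^K$. With probability at least $1-\delta/2$,
$$\min_j\mathcal L(\nu^j)\le L(\theta_\star)+16\,b\,\mathcal R_n/n. \tag{8}$$

*Step 2 (aggregation).* We use the Soft-Bayes update (Orseau et al., 2017) with the shifted-loss argument of van der Hoeven et al. (2023). Condition on Step 1, and define
$$q_\nu(\tau):=\nu(e^{-\kappa\ell}),\qquad \tilde\nu^j:=\Big(1-\frac1n\Big)\nu^j+\frac1{nK}\sum_{l=1}^K\nu^l.$$
Then $\kappa\mathcal L(\tilde\nu^j)\le\kappa\mathcal L(\nu^j)+2/n$. For any two convex combinations $\xi,\xi'$ of the $\tilde\nu^j$, we have $q_\xi/q_{\xi'}\le nK\le n^2$.

Let $\tau_1,\dots,\tau_{n'}$ be the $n'\ge n/2$ unused trajectories. Starting from $w_{1,j}=1/K$, set
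$$\xi_i=\sum_jw_{i,j}\tilde\nu^j,\qquad w_{i+1,j}=\frac{w_{i,j}}2\Big(1+\frac{q_{\tilde\nu^j}(\tau_i)}{q_{\xi_i}(\tau_i)}\Big),\qquad \hat\nu=\frac1{n'}\sum_{i=1}^{n'}\xi_i.$$
The weights always sum to one.

Let $j$ attain the minimum in (8). Put $x_i=\log(q_{\tilde\nu^j}(\tau_i)/q_{\xi_i}(\tau_i))$, so that $|x_i|\le2\log n$. Put $\zeta=1/(4+4\log n)$. Integrating $\tanh z\ge z/(1+z)$ for $z\ge0$ gives $\log\cosh z\ge z^2/(2+2|z|)$. Since $w_{n'+1,j}\le1$,
$$\sum_i(x_i+\zeta x_i^2)\le\sum_i\Big(x_i+2\log\cosh\frac{x_i}2\Big)=2\sum_i\log\frac{1+e^{x_i}}2\le2\log K. \tag{9}$$

The conditional mean of $x_i$ given the past is $\mu_i=\kappa(\mathcal L(\xi_i)-\mathcal L(\tilde\nu^j))$. We have $|\zeta x_i|\le1/2$, and $e^{-z-z^2}\le1-z$ for $|z|\le1/2$. Hence the process $\exp(\zeta\sum_{i\le k}(\mu_i-x_i-\zeta x_i^2))$ is a supermartingale. By Markov's inequality and (9), with probability at least $1-\delta/2$,
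$$\sum_i\mu_i\le2\log K+\zeta^{-1}\log(2/\delta).$$
Convexity of $\mathcal L$ now gives
$$\mathcal L(\hat\nu)\le\min_j\mathcal L(\nu^j)+\frac{C\log(n)\log(2/\delta)}{\kappa n}.$$
Combine this with (8), and use $\log n\le d_n$. By (3), the policies $\pi^{\rm mix}_{\hat\nu}$ and $\pi^{\rm avg}_{\hat\nu}$ satisfy the two claims for their respective values of $\kappa$. Both steps take polynomial time. ∎

## C Proof of Theorem 4.3

In all three constructions, $\beta=1$, the actions are $\pm1$, and $\lambda$ is uniform. For $0\le\mu\le1/2$, the KL divergence between the laws on $\{\pm1\}$ with means $\mu$ and $-\mu$ is $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$.

*Part 1.* There are two states, on and off, and the initial state is on. Action $+1$ keeps the state, and action $-1$ leads to off. The only nonzero feature is $\phi_T(\text{on},a)=a$, and $\Theta=[-1,1]$. Then
$$J^\star(\theta)=\log\big(1+2^{1-T}(\cosh\theta-1)\big)\ge\max\{0,|\theta|-T\}.$$
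Let $A=1$ for constrained estimators and $A=T$ for unconstrained ones. In both cases,
$$J^\star(\hat\theta)-x\hat\theta\ge-A|x|\qquad\text{for all }|x|\le1. \tag{10}$$

Set $\mu=1/(4A\sqrt n)$ and draw a uniform sign $z$. The expert stays on and chooses its last action with mean $z\mu$. Its risk is $L_z(\theta)=J^\star(\theta)-z\mu\theta$. The condition $n\le4^{T-5}/A^2$ implies
$$\min_\Theta L_z\le L_z(z)\le2^{1-T}-\mu\le-3\mu/4.$$

Let $\bar z$ be the posterior mean of $z$. Then $\mathbb E|\bar z|$ is the total variation distance between the two laws of the data. By Pinsker's inequality, it is at most $2\mu\sqrt n$. Applying (10) with $x=\mu\bar z$ gives
$$\mathbb EL_z(\hat\theta)\ge-2A\mu^2\sqrt n=-\mu/2.$$
The average excess risk is thus at least $\mu/4$, as claimed. In this example the expert's feature variance is $1-\mu^2$ and $(J^\star)''$ is of order $2^{-T}$ on $\Theta$, so their ratio $d_\star$ is of order $2^T$.

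*A one-step problem.* Let $n\ge d$ and $\mu^2=d/(6n)$, and draw $z$ uniformly from $\{\pm1\}^d$. Given $z$, let $(j_i,y_i)_{i=0}^n$ be independent, with $j_i$ uniform on $\{1,\dots,d\}$ and $y_i\in\{\pm1\}$ of mean $\mu z_{j_i}$. Write $p_z(y\mid j)$ for this conditional law. We claim that every forecast $\hat p$ based on the pairs $i\ge1$ satisfies
$$\mathbb E\log\frac{p_z(y_0\mid j_0)}{\hat p(y_0\mid j_0)}\ge\frac{\mu^2}8=\frac d{48n}. \tag{11}$$
This is Assouad's argument. Flipping $z_j$ changes the law of the data by at most $3n\mu^2/d=1/2$ in KL, hence by at most $1/2$ in total variation. With probability at least $1/4$, the mean of $\hat p(\cdot\mid j)$ therefore fails to have sign $z_j$. On that event, Pinsker's inequality bounds its KL error below by $\mu^2/2$. Averaging over $j$ proves (11).

*Part 3.* Let the state $j$ be uniform on $\{1,\dots,d\}$ and constant in time. Take $\phi_1(j,a)=ae_j$, all later features zero, and $\Theta=[-B,B]^d$. Let the expert be soft-optimal for $\operatorname{artanh}(\mu)\,z\in\Theta$. The first step contributes at least (11) to the average excess risk. Every later step contributes a nonnegative amount.

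*Part 2.* Let the state $(j,x)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,K\}$ and constant in time. Take $\phi_t((j,x),a)=ae_j/T$ and $\Theta=[-B,B]^d$. By the condition on $n$, the parameter $\theta^z=T\operatorname{artanh}(\mu)\,z$ belongs to $\Theta$. Its soft-optimal policy plays $p_z(\cdot\mid j)$ at every step.

Given $z$, draw independent labels $y(j,x)\sim p_z(\cdot\mid j)$. The expert always plays $y(j,x)$ in state $(j,x)$, so it is deterministic and Markov. Each trajectory is determined by a triple $(j_i,x_i,y_i)$, and we use the index $0$ for a fresh test trajectory. The average excess risk of a Markov estimator is at least
$$\sum_{t=1}^T\mathbb E\log\frac{p_z(y_0\mid j_0)}{\hat\pi_t(y_0\mid j_0,x_0)}.$$

Conditionally on distinct values $x_0,\dots,x_n$, the pairs $(j_i,y_i)$ are distributed as in the one-step problem. Each summand is then at least $d/(48n)$. The remaining event has probability at most $n^2/K$, and on it each logarithm is at least $-\log4$. For large $K$, the sum is therefore at least $Td/(50n)$.

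In each part, some expert in the support of the prior has expected excess risk at least the average. ∎
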